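# Flat Sets: Learning on Manifolds with Landscape-Optimal Sharpness-Aware Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometry of a constrained parameter space can make generalization bounds smaller. The bound behind Riemannian Sharpness-Aware Minimization (RSAM) depends on the dimension $d$ of the manifold in place of the ambient dimension. In this work, we show that $d$ can in turn be replaced by the size of the set on which the loss is flat. Our bound holds for every bounded loss on every connected Riemannian manifold, its remainder is determined by the training loss, and it implies the RSAM theorem. Suppose that the slope of the loss grows linearly away from $m$ pieces of dimension $d_0$, and that the perturbation radius is at least of order $\sqrt{d/n}$. Then the remainder is of order $\sqrt{(d_0+\log(m/\delta))/n}$, with no dependence on $d$. We also prove a converse for each manifold and each population landscape, which describes all valid remainders up to absolute constants in their coefficients and radii. On the sphere, the gain is a factor of $\sqrt d$, and $\sqrt{d/n}$ is the exact order of the radius at which it appears.

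## 1 Introduction

A model with a small training loss can still overfit, and one remedy is to require a small loss on a whole neighborhood of the model. Sharpness-Aware Minimization (SAM; Foret et al., 2021) does this, and is supported by a bound that grows with the number $k$ of parameters.

Constraints such as orthogonality place the parameters on a manifold $\mathcal M$ of dimension $d<k$. For this setting, Truong et al. (2023) proposed RSAM and stated the bound

$$\mathcal L_{\mathcal D}(\theta)\le\max_{\theta'\in\mathcal B_\theta(\rho;\mathcal M)}\mathcal L_{\mathcal S}(\theta')+\mathcal O\left(C_{\mathcal M}\rho^2+\sqrt{\frac{d+\log(n/\delta)}{n-1}}\right).\tag{1}$$

Their proof assumes a compact manifold, a Lipschitz loss, and that Gaussian perturbations do not lower the population loss.

The order $\sqrt{d/n}$ cannot be improved for all landscapes at once, since it is attained when $\mathcal L_{\mathcal D}$ is constant. However, (1) is wasteful on landscapes that have slopes. At a sharp parameter, the maximum over the neighborhood already includes a surplus that can cover the estimation error. Only the flat parameters should therefore contribute to the remainder. The difficulty is that the set of flat parameters depends on the sample. Our contributions are the following:

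- We prove a bound in which the complexity of each parameter is reduced by its observed sharpness (Theorem 1). It implies (1) and needs none of the three assumptions above.
- We show that this bound replaces $d$ by the dimension of the critical set once the radius exceeds an explicit threshold (Theorem 2).
- We prove that the population form of the bound is optimal for each landscape separately (Theorem 3), and that the threshold has the correct order (Corollary 1).

## 2 Related Works

### 2.1 Sharpness-Aware Minimization on Manifolds

Kwon et al. (2021) and Kim et al. (2022) adapted the PAC-Bayes analysis of SAM to other neighborhood shapes. Yun & Yang (2023) and Truong et al. (2023) extended the method to manifolds. A later version of the latter paper adds a minimum over group orbits and keeps the remainder in (1). For Lipschitz losses, classical chaining (Dudley, 1967) already gives the order $\sqrt{d/n}$ without the $\rho^2$ and $\log n$ terms. None of these remainders adapts to the loss landscape.

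### 2.2 Localized and Data-Dependent Complexity

We measure complexity by a truncated majorizing-measure integral (Fernique, 1975; Talagrand, 1987). Audibert & Bousquet (2007) combined generic chaining with PAC-Bayes. Li & Xu (2026) and Xu (2026) developed pointwise bounds of this kind for the ordinary generalization gap and for Gaussian fields. Our chaining step follows Garsia et al. (1970) and Fernique's use of the law of the maximizer. Our converse adapts the partitioning scheme of Talagrand (1996).

Subtracting an offset to localize a complexity is an idea of Liang et al. (2015), and Gao (2023) showed that the surplus of a distributionally robust objective can absorb estimation error. The closest precedent for reading a complexity from the whole training landscape is the shell bound of Langford & McAllester (2004), which uses the histogram of training errors in a finite class. Bounds based on the dimension of a random parameter set commonly include an information term or a stability assumption (Dupuis et al., 2023; Tuci et al., 2025). Our bound needs neither. Its new ingredients are the use of observed sharpness as the offset and the converse for each landscape.

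## 3 Generalization through the Flat Set

### 3.1 Formulations and Notations

Let $\mathcal M$ be a connected Riemannian manifold of dimension $d\ge1$, with geodesic distance $\operatorname{dist}$, closed balls $B(\theta,r)$, and diameter $\Delta\le\infty$. The sample $\mathcal S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$. For a loss $\ell(\theta,z)\in[0,1]$ that is measurable in $z$, we write

$$\mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \mathcal L_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z).$$

Each $\ell(\cdot,z)$ is $K$-Lipschitz, where $K\in(0,\infty]$. The value $K=\infty$ means that no continuity is assumed. In that case we set $1/K=0$ and require only that suprema of $\mathcal L_{\mathcal S}$ over balls be measurable in $\mathcal S$.

The sharpness of a function $g$ at radius $r$ is

$$\operatorname{sh}_r g(\theta)=\sup_{B(\theta,r)}g-g(\theta).$$

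Section 3.3 transfers our results from geodesic balls to the retraction neighborhoods of (1).

Put $\psi(h)=\min\{1,\sqrt{h/n}\}$. A *prior* is a Borel probability measure $\mu$ on $\mathcal M$. The complexity of $\theta$ under $\mu$ at resolution $r$ is

$$\mathcal C_\mu(\theta;r)=\int_0^1\psi\left(\log\frac1{\mu\big(B(\theta,\max\{r,u/K\})\big)}\right)du.$$

For a radius $\rho>0$ and a bounded regularizer $\Omega:\mathcal M\to\mathbb R$, we define the *flat-set complexity* of $g$ as

$$\Gamma_\Omega(g)=\inf_\mu\ \sup_{\theta\in\mathcal M}\Big[125\,\mathcal C_\mu(\theta;\rho/12)-\operatorname{sh}_{\rho/3}g(\theta)-\Omega(\theta)\Big].\tag{2}$$

The main case is $\Omega=0$, for which we write $\Gamma(g)$. A good prior in (2) must put mass near the flat points of $g$, but it may put very little near the sharp ones.

### 3.2 Our Theory Development

We now state the main theorem. The proofs are in Appendix A.1.

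**Theorem 1.** *Fix $\rho>0$, $\delta\in(0,1)$, and a bounded $\Omega$ that does not depend on the sample. With probability at least $1-\delta$, every $\theta\in\mathcal M$ satisfies*

$$\mathcal L_{\mathcal D}(\theta)\le\sup_{B(\theta,\rho)}\mathcal L_{\mathcal S}+\Omega(\theta)+\min\big\{\Gamma_\Omega(\mathcal L_{\mathcal S}),\Gamma_\Omega(\mathcal L_{\mathcal D})\big\}+e_n,$$

*where $e_n=\big(152+3\sqrt{\log(2/\delta)}\big)/\sqrt n$.*

**Remark 1.** The prior in $\Gamma(\mathcal L_{\mathcal S})$ may be chosen after seeing the sample. To recover (1), take instead the uniform prior on a fixed $\varepsilon$-net of $J$ points and discard the sharpness in (2). This gives $\Gamma\le125\big(K\varepsilon+\sqrt{\log J/n}\big)$. These are the two net-dependent terms in the proof of (1), and the terms $C_{\mathcal M}\rho^2$ and $\log n$ are no longer needed.

A curvature bound gives an explicit estimate that is valid for every landscape, including on noncompact manifolds.

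**Proposition 1.** *Let $\mathcal M$ be complete with $\mathrm{Ric}\ge-(d-1)\kappa^2$, where $\kappa\ge0$. Fix $\theta_0\in\mathcal M$ and put $a=\max\{\rho/12,1/K\}$. There is a prior $\mu_0$ such that, for all $\theta$ and with $D=\operatorname{dist}(\theta,\theta_0)$,*

$$\mathcal C_{\mu_0}(\theta;\rho/12)\le\sqrt{\frac{3d\,[\log(3+3D/a)+\kappa(D+a)]}{n}}.$$

Keeping the sharpness in (2) removes the factor $d$. Define the ascending slope

$$|\nabla^+g|(\theta)=\limsup_{\theta'\to\theta}\frac{(g(\theta')-g(\theta))_+}{\operatorname{dist}(\theta',\theta)},$$

which equals $\|\operatorname{grad}g(\theta)\|$ when $g$ is differentiable.

**Theorem 2.** *Let $\mathcal M$ be compact with $\mathrm{Ric}\ge-(d-1)\kappa^2$, let $K<\infty$, and let $g$ be continuous. Suppose that a nonempty closed set $Z$ and numbers $m,q\ge1$, $d_0\ge0$, $\lambda>0$ satisfy:*

1. *for every $x>0$, the set $Z$ contains an $x$-net of itself with at most $m(1+\Delta/x)^{d_0}$ points;*
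2. *$|\nabla^+g|(\theta)\ge\lambda\operatorname{dist}(\theta,Z)^q$ for every $\theta$.*

*If the radius satisfies*

$$\lambda(\rho/48)^q\ge1500K\sqrt{d(1+\kappa\Delta)/n},\tag{3}$$

*then $\Gamma(g)\le375\sqrt{H/n}$, where $H=1+\log m+d_0\log(2+K\Delta)$.*

Theorem 2 is deterministic, so it applies to $g=\mathcal L_{\mathcal S}$ with $Z,m,q,d_0,\lambda$ all depending on the sample. Whenever the training loss or the population loss meets its conditions, the event of Theorem 1 gives, for all $\theta$,

$$\mathcal L_{\mathcal D}(\theta)\le\max_{B(\theta,\rho)}\mathcal L_{\mathcal S}+\mathcal O\left(\sqrt{\frac{d_0\log(2+K\Delta)+\log(2m/\delta)}{n}}\right),\tag{4}$$

with an absolute implied constant.

**Remark 2.** Take $Z$ to be the critical set. Every Morse function satisfies conditions 1 and 2 with $q=1$, $d_0=0$, and $m$ its number of critical points. Every Morse–Bott function satisfies them with $q=1$ and $d_0=\dim Z$. In these cases (3) asks for a radius of order $\sqrt{d/n}$. Mei et al. (2018) give conditions under which the training loss inherits the Morse property from the population loss.

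We next show that nothing substantially better is available, even when the population landscape $f$ is known. Call $\Phi:\mathcal M\to\mathbb R$ a *valid remainder for $f$* if, for every loss and distribution of Section 3.1 with $\mathcal L_{\mathcal D}=f$,

$$\mathbb P\Big(\forall\theta:\ f(\theta)\le\sup_{B(\theta,\rho)}\mathcal L_{\mathcal S}+\Phi(\theta)\Big)\ge1-\delta.$$

For any prior $\mu$, the function

$$\Phi(\theta)=125\,\mathcal C_\mu(\theta;\rho/12)-\operatorname{sh}_{\rho/3}f(\theta)+e_n\tag{5}$$

is valid. This follows from Theorem 1 with $\Omega=\Phi-e_n$, for which $\Gamma_\Omega(f)\le0$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal M,K,\rho,n$ be arbitrary, let $\delta\le1/11$, and let $f:\mathcal M\to[1/4,3/4]$ be $K/2$-Lipschitz. For every valid remainder $\Phi$ for $f$, there is a prior $\mu$ such that, for all $\theta$,*

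$$\Phi(\theta)\ge c\,\mathcal C_\mu(\theta;12\rho)-\operatorname{sh}_\rho f(\theta)+c\,\psi(\log(1/\delta)).$$

For $\delta\ge e^{-n}$, this differs from (5) only by absolute constants in the coefficients and radii. The comparison holds at each parameter, for each such landscape, on each manifold.

### 3.3 Consequences for the Algorithm

RSAM uses a retraction $R$ and the neighborhoods $\mathcal B_\theta(\rho;\mathcal M)=\{R_\theta(\epsilon):\epsilon\in\mathcal T_\theta\mathcal M,\ \|\epsilon\|\le\rho\}$.

**Proposition 2.** *For a smooth retraction on a compact manifold and all sufficiently small $\rho$, uniformly in $\theta$,*

$$B(\theta,\rho/2)\subset\mathcal B_\theta(\rho;\mathcal M)\subset B(\theta,3\rho/2).$$

*On a Stiefel manifold with the Frobenius metric, suppose that $\|R_X(\epsilon)-X-\epsilon\|_F\le C_{\mathcal M}\|\epsilon\|_F^2$. Then the first inclusion holds for all $\rho\le\min\{1/2,1/(2C_{\mathcal M})\}$.*

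Our upper bounds, applied at radius $\rho/2$, therefore hold for the objective in (1). For smooth losses they also hold for the single ascent step that RSAM computes. Suppose that

$$\big|\mathcal L_{\mathcal S}(R_\theta(\epsilon))-\mathcal L_{\mathcal S}(\theta)-\langle\operatorname{grad}\mathcal L_{\mathcal S}(\theta),\epsilon\rangle\big|\le\tfrac\beta2\|\epsilon\|^2\qquad(\|\epsilon\|\le\rho).$$

Let $\theta^*=R_\theta(\epsilon^*)$, where $\epsilon^*$ maximizes the linear term. This is the RSAM ascent step with $\mathbf D_\theta=\mathbf I$. Applying the inequality twice shows that the maximum over $\mathcal B_\theta(\rho;\mathcal M)$ is at most $\mathcal L_{\mathcal S}(\theta^*)+\beta\rho^2$. Under the conditions of (4) at radius $\rho/2$, we obtain

$$\mathcal L_{\mathcal D}(\theta)\le\mathcal L_{\mathcal S}(\theta^*)+\beta\rho^2+\mathcal O\left(\sqrt{\frac{H+\log(1/\delta)}{n}}\right).$$

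The term $\sqrt{d/n}$ has not simply moved into the sharpness. At a stationary point of $\mathcal L_{\mathcal S}$, the sharpness is at most $\beta\rho^2/2$. For $q=1$, this is of order $d/n$ at the smallest admissible radius.

## 4 Applications to Specific Manifolds

### 4.1 The Sphere

Let $\varepsilon^*(f,\rho)$ be the infimum of the constant valid remainders for $f$.

**Corollary 1.** *Let $\mathcal M$ be the unit sphere of dimension $d$, with $K=1$, $\delta=1/11$ and $n\ge d$. If $f\equiv1/2$, then $\varepsilon^*(f,\rho)\asymp\sqrt{d/n}$ for all $\rho\le1/36$. If $f(\theta)=1/2+\theta_1/4$, then*

$$\varepsilon^*(f,\rho)\asymp\begin{cases}\sqrt{d/n}&\text{if }\rho\le c'\sqrt{d/n},\\[2pt] \sqrt{1/n}&\text{if }\rho\ge C'\sqrt{d/n}.\end{cases}$$

*All the constants are absolute.*

On the second landscape, for $C'\sqrt{d/n}\le\rho\le1/36$, Theorem 1 thus gains a factor of order $\sqrt d$ over every constant remainder that is valid for all landscapes. The corollary also shows that the order of the radius in (3) cannot be lowered when $q=1$.

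### 4.2 Stiefel and SPD Manifolds

The Stiefel manifold of $N\times p$ matrices with $p<N$ has nonnegative Ricci curvature in the Frobenius metric (Nguyen, 2022, Theorem 3.1). Hence Theorem 2 applies with $\kappa=0$. For example, a Procrustes landscape $g(X)=\text{const}-\operatorname{tr}(A^\top X)$, where $A$ has distinct positive singular values, is Morse with $2^p$ critical points. Under (3), the quantity $H=1+p\log2$ replaces $d=Np-p(p+1)/2$.

The SPD manifold with the affine-invariant metric is noncompact, so the proof of (1) does not cover it. It is complete with sectional curvature at least $-1$. Taking $\kappa=1$ in Proposition 1 and $\Omega=125\,\mathcal C_{\mu_0}(\cdot\,;\rho/12)$ in Theorem 1 gives a bound over geodesic balls for all SPD matrices simultaneously.

## 5 Conclusion

We have replaced the manifold dimension in the RSAM bound by a complexity of the flat set of the training loss. We have also shown that the population form of this bound is optimal for each landscape. These results concern rates. The numerical constants are large, and evaluating $\Gamma(\mathcal L_{\mathcal S})$ requires global information about the training loss. At a fixed small radius, the gain in Theorem 2 requires $n\gtrsim d/\rho^{2q}$, and Corollary 1 shows that this requirement is necessary for $q=1$.

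# A Appendix

## A.1 All Proofs

We use two standard results.

*McDiarmid's inequality* (McDiarmid, 1989). If a function of $n$ independent variables changes by at most $b$ when one variable is replaced, then it exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(nb^2))$. The same holds for the lower tail.

*Bishop–Gromov comparison.* On a complete manifold with $\mathrm{Ric}\ge-(d-1)\kappa^2$, the volume ratio of a larger ball to a smaller concentric ball is at most the corresponding ratio in constant curvature $-\kappa^2$. Since $t\le\sinh t\le te^t$, this gives

$$\frac{\operatorname{vol}B(\theta,y)}{\operatorname{vol}B(\theta,x)}\le(y/x)^d\,e^{d\kappa\min\{y,\Delta\}}\qquad(0<x\le y).\tag{6}$$

We write $\omega(x)=\min\{1,Kx\}$ for $x>0$. We often use that $\psi$ is nondecreasing and subadditive.

### A.1.1 Proof of Proposition 1

Let $\mu_0=\sum_{i\ge1}2^{-i}\operatorname{Unif}(B(\theta_0,2^ia))$, where $\operatorname{Unif}$ denotes normalized volume. Take the least $i\ge1$ with $2^ia\ge D+a$, so that $2^ia\le2(D+a)$. For $u\in(0,1]$ we have $\max\{\rho/12,u/K\}\ge ua$ and

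$$B(\theta,ua)\subset B(\theta_0,2^ia)\subset B(\theta,3(D+a)).$$

By (6),

$$\log\frac1{\mu_0(B(\theta,ua))}\le\log(2+2D/a)+d\log\frac{3+3D/a}{u}+3d\kappa(D+a).$$

The claim follows from Jensen's inequality and $\int_0^1\log(1/u)\,du=1<\log3$. ∎

### A.1.2 Proof of Proposition 2

The map $\phi=\exp_\theta^{-1}\circ R_\theta$ fixes $0$ and has derivative $I$ there. By compactness, for small $\rho$ and all $\theta$, it is defined on the tangent $\rho$-ball and satisfies $\|D\phi-I\|\le1/2$ on that ball. Hence $\|\phi(\epsilon)\|\le3\rho/2$, which is the second inclusion. If $\|y\|\le\rho/2$, then $\epsilon\mapsto y+\epsilon-\phi(\epsilon)$ is a contraction of the $\rho$-ball into itself. Its fixed point solves $\phi(\epsilon)=y$, which gives the first inclusion.

On the Stiefel manifold, take $Y\in B(X,\rho/2)$, so that $\|Y-X\|_F\le\rho/2$. Let $P$ be the orthogonal projection onto the tangent space at $X$. The continuous map

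$$\epsilon\mapsto P(Y-X)-P(R_X(\epsilon)-X-\epsilon)$$

sends the tangent $\rho$-ball into itself. By Brouwer's theorem it has a fixed point $\epsilon$. Then $Y'=R_X(\epsilon)$ satisfies $P(Y-Y')=0$, so $Y-Y'=XA$ with $A$ symmetric. The matrix $E=Y+Y'-2X$ has $\|E\|_F\le2\rho\le1$, and

$$0=Y^\top Y-Y'^\top Y'=2A+\operatorname{Sym}(E^\top XA).$$

Thus $2\|A\|_F\le\|A\|_F$, and $Y=Y'$. ∎

### A.1.3 Proof of Theorem 1

Put $r=\rho/12$ and $\eta=1/(2\sqrt n)$.

**Step 1: the expected sharpness is an offset.** Define

$$\sigma(\theta)=\mathbb E\operatorname{sh}_{4r}\mathcal L_{\mathcal S}(\theta)+\Omega(\theta),\qquad F(v)=\sup_{B(v,8r)}\mathcal L_{\mathcal S},\qquad Y(v)=\mathbb EF(v)-F(v).$$

If $\operatorname{dist}(v,\theta)\le4r$, then $B(\theta,4r)\subset B(v,8r)\subset B(\theta,\rho)$. Therefore

$$\mathcal L_{\mathcal D}(\theta)+\mathbb E\operatorname{sh}_{4r}\mathcal L_{\mathcal S}(\theta)\le\mathbb EF(v)\le\sup_{B(\theta,\rho)}\mathcal L_{\mathcal S}+Y(v).$$

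Partition $\mathcal M$ into countably many sets of diameter at most $2r$. In each, choose a point where $\sigma$ is within $\eta$ of its infimum over that set. These points form a deterministic countable set $T$. For every $\theta$,

$$\mathcal L_{\mathcal D}(\theta)-\sup_{B(\theta,\rho)}\mathcal L_{\mathcal S}-\Omega(\theta)\le G+\eta,\qquad G=\sup_{t\in T}\Big[\inf_{v\in T\cap B(t,2r)}Y(v)-\sigma(t)\Big].\tag{7}$$

Enumerate $T$, and let $\hat t$ be the first point whose bracket exceeds $G-\eta$. Let $\nu$ be the law of $\hat t$. The measure $\nu$ is deterministic, and $\nu(\{\hat t\})>0$ almost surely.

**Step 2: increments.** Put $\Lambda=\Lambda(v,w)=\omega(\operatorname{dist}(v,w)+16r)$. For $a\in B(v,8r)$ and $b\in B(w,8r)$, we have $|\ell(a,z)-\ell(b,z)|\le\Lambda$. Hence $|Y(v)-Y(w)|\le2\Lambda$.

Replacing one observation adds to $\mathcal L_{\mathcal S}$ a function $h$ with $|h(a)-h(b)|\le2\Lambda/n$ for all such $a,b$. The change in $F(v)$ lies between the infimum and the supremum of $h$ on $B(v,8r)$, and likewise for $w$. So $Y(v)-Y(w)$ changes by at most $2\Lambda/n$.

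By McDiarmid's inequality, the variable

$$\xi(v,w)=\frac{\sqrt n\,(Y(v)-Y(w))_+}{2\Lambda(v,w)}\in[0,\sqrt n]$$

satisfies $\mathbb P(e^{\xi^2}>y)\le y^{-2}$ for $y\ge1$. Consequently $W=\iint e^{\xi^2}\,d\nu\,d\nu$ satisfies $W\ge1$ and $\mathbb EW\le2$.

**Step 3: chaining.** Put $r_j=2^jr$ and $\omega_j=\omega(r_j)$. Let $J$ be the largest $j\ge0$ with $Kr_j\le1$, or $0$ if there is none. Then $\omega_J>1/2$ and $\sum_{j\le J}\omega_j\le2$.

Set $U_j=B(\hat t,2r_j)$ for $j\le J$, and $U_{J+1}=\mathcal M$. Let $\bar Y_j$ be the $\nu$-average of $Y$ over $U_j$. Then

$$G\le\bar Y_0-\sigma(\hat t)+\eta,\qquad\mathbb E\bar Y_{J+1}=0.$$

On $U_j\times U_{j+1}$ we have $\Lambda\le22\omega_j$. For $j<J$ this follows from $\operatorname{dist}(v,w)\le6r_j$, and for $j=J$ from $\omega_J>1/2$. Jensen's inequality for $x\mapsto e^{x^2}$ bounds the average of $\xi$ over this product by $\sqrt{\log(W/\nu(U_j)^2)}$. Since also $\xi\le\sqrt n$,

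$$\bar Y_j-\bar Y_{j+1}\le44\,\omega_j\,\psi\Big(\log W+2\log\frac1{\nu(U_j)}\Big).\tag{8}$$

**Step 4: passing to an arbitrary prior.** Fix a prior $\mu$ and put $Q_j(t)=\mu(B(t,r_j))/\nu(B(t,2r_j))$. If $t\in B(y,r_j)$, then $B(y,r_j)\subset B(t,2r_j)$. Fubini's theorem therefore gives

$$\int Q_j\,d\nu=\int\!\!\int_{B(y,r_j)}\frac{d\nu(t)}{\nu(B(t,2r_j))}\,d\mu(y)\le1.$$

Write $\psi_j(t)=\psi\big(\log(1/\mu(B(t,r_j)))\big)$. Since $\sqrt{\log^+x}\le x/2$, the factor $\psi(\cdot)$ in (8) is at most

$$\sqrt2\,\psi_j(\hat t)+\frac{W+\sqrt2\,Q_j(\hat t)}{2\sqrt n}.$$

The intervals $(\omega_j/2,\omega_j]$, $j\le J$, are disjoint, and $\max\{r,u/K\}\le r_j$ on the $j$-th one. Hence $\sum_j\omega_j\psi_j(t)\le2\mathcal C_\mu(t;r)$.

Now sum (8) and take expectations, using $88\sqrt2<125$ and $88(1+1/\sqrt2)<151$. This gives

$$\mathbb EG\le\int\big[125\,\mathcal C_\mu(t;r)-\sigma(t)\big]\,d\nu(t)+\frac{151}{\sqrt n}+\eta.\tag{9}$$

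Inequality (9) is deterministic. It holds for every $\mu$ with the same $\nu$.

**Step 5: passing to the observed sharpness.** Replacing one observation changes $G$ by at most $1/n$, and changes $G'=G+\int\operatorname{sh}_{4r}\mathcal L_{\mathcal S}\,d\nu$ by at most $3/n$. With probability at least $1-\delta$, both $G$ and $G'$ exceed their means by at most $3\sqrt{\log(2/\delta)/n}$. This event does not involve $\mu$.

On this event, (9) and the bound on $G'$ give, for all priors at once,

$$G+\eta\le\int\big[125\,\mathcal C_\mu(\cdot\,;r)-\operatorname{sh}_{4r}\mathcal L_{\mathcal S}-\Omega\big]\,d\nu+e_n.$$

Since $\mathbb E\operatorname{sh}_{4r}\mathcal L_{\mathcal S}\ge\operatorname{sh}_{4r}\mathcal L_{\mathcal D}$, the bound on $G$ gives the same inequality with $\mathcal L_{\mathcal D}$ in place of $\mathcal L_{\mathcal S}$. Bound each integral by the supremum of its integrand, take the infimum over $\mu$, and apply (7). ∎

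### A.1.4 Proof of Theorem 2

**Step 1: a prior concentrated near $Z$.** For $i\in\mathbb Z$, let $x_i=2^{-i}/K$, and let $Z_i$ be an $x_i$-net from condition 1. Define

$$\mu=\sum_{i\in\mathbb Z}\sum_{y\in Z_i}w_i\operatorname{Unif}(B(y,3x_i)),\qquad w_i=\frac{2^{-|i|}}{3|Z_i|}.$$

Condition 1 gives $\log(1/w_i)\le(i+2)H$ for $i\ge0$, and $\log(1/w_i)\le2H+\log(Kx_i)$ for $i<0$.

Fix $\theta$ and $u\in(0,1]$. Put $D=\operatorname{dist}(\theta,Z)$ and $x=\max\{\rho/12,u/K\}$. Each $Z_i$ has a point $y$ within distance $D+x_i$ of $\theta$.

*Case $x\ge2D$.* Take the least $i$ with $2^{-i}\le u/8$. Then $x_i\le x/8$, so $B(y,3x_i)\subset B(\theta,x)$. It follows that

$$\log\frac1{\mu(B(\theta,x))}\le H\log_2\frac{64}u.$$

*Case $x<2D$.* Here $D>\rho/24$ and $u<2KD$. Take $i$ with $2D\le x_i<4D$. Since $u<2^{-i}<4KD$, for either sign of $i$ we have

$$\log(1/w_i)\le H\log_2(64/u)+\log(18KD/u).$$

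Moreover, $B(\theta,x)\subset B(y,3x_i)\subset B(\theta,18D)$. By (6),

$$\log\frac1{\mu(B(\theta,x))}\le H\log_2\frac{64}u+2d\log\frac{18KD}u+d\kappa\Delta.$$

Take square roots and integrate in $u$. Apply Jensen's inequality on $(0,1)$ to the first term, and on $(0,2KD)$ to the other two. We obtain

$$\mathcal C_\mu(\theta;\rho/12)\le3\sqrt{H/n}+6KD\sqrt{d(1+\kappa\Delta)/n}\;\mathbf 1\{D>\rho/24\}.\tag{10}$$

**Step 2: the sharpness cancels the second term.** Suppose $D>\rho/24$, and put $b=\rho/48$. Every point of $B(\theta,b)$ has slope at least $\lambda(D/2)^q$.

Take $0<\gamma<\lambda(D/2)^q$ and maximize $g-\gamma\operatorname{dist}(\cdot,\theta)$ over this compact ball. At a maximizer with distance less than $b$ from $\theta$, the slope of $g$ would be at most $\gamma$. The maximizer therefore has distance $b$, and $g$ there is at least $g(\theta)+\gamma b$. Letting $\gamma$ increase and using (3), we get

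$$\operatorname{sh}_{\rho/3}g(\theta)\ge\lambda b(D/2)^q\ge\lambda b^qD/2\ge750KD\sqrt{d(1+\kappa\Delta)/n}.$$

Together with (10), this gives $125\,\mathcal C_\mu(\theta;\rho/12)-\operatorname{sh}_{\rho/3}g(\theta)\le375\sqrt{H/n}$ for every $\theta$. ∎

### A.1.5 Proof of Theorem 3

We first record two standard estimates.

**Lemma 1.** *Let $\bar\zeta_1,\bar\zeta_2,\dots$ be independent averages of $n$ independent uniform signs. For $\delta\le1/11$ and $N\ge1$,*

$$\mathbb P\Big(\bar\zeta_1\ge\tfrac17\psi(\log(1/\delta))\Big)>\delta,\qquad\mathbb E\max_{i\le N}\bar\zeta_i\ge\tfrac1{250}\psi(\log N).$$

*Proof.* For $1\le b\le n$, divide the signs into $b$ blocks of size at least $n/(2b)$. By the Paley–Zygmund inequality and symmetry, a block of size $s$ has sum at least $\sqrt s/2$ with probability at least $3/32$. Hence

$$\mathbb P\big(\bar\zeta_1\ge\sqrt{b/(8n)}\big)>11^{-b}.$$

The first claim follows with $b=\min\{n,\lfloor\log_{11}(1/\delta)\rfloor\}$.

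The second claim is trivial for $N=1$. Otherwise, take $b=\min\{n,\lceil\log_{11}N\rceil\}$ and $x=\sqrt{b/(8n)}\ge\psi(\log N)/5$. The event that $\bar\zeta_1\le0$ and $\max_{2\le i\le N}\bar\zeta_i\ge x$ has probability at least $(1-e^{-1/22})/2\ge1/46$. Therefore

$$\mathbb E\max_{i\le N}\bar\zeta_i=\mathbb E\Big(\max_{2\le i\le N}\bar\zeta_i-\bar\zeta_1\Big)_+\ge x/46.\qquad∎$$

We now prove the theorem. Put $\varphi=\Phi+\operatorname{sh}_\rho f$.

**Step 1: one random sign.** Apply validity to the loss $f(\theta)-\zeta/4$, where $\zeta$ is a uniform sign. It gives $\mathbb P(\bar\zeta/4\le\varphi(\theta))\ge1-\delta$ for each $\theta$. By Lemma 1,

$$\varphi(\theta)\ge\frac{\psi(\log(1/\delta))}{28}\ge\frac1{28\sqrt n}.\tag{11}$$

**Step 2: a tree of random signs.** Let $J$ be the least $j\ge0$ with $12^jK\rho\ge1$. For $j\le J$, put $r_j=12^j\rho$ and $h_j=\omega(r_j)$. Then $\sum_{l\le j}h_l\le3h_j$. Set $r_{J+1}=r_{J+2}=\infty$ and $c_1=1/3000$.

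Define $V_0=V_1=-\varphi$ and, for $0\le j\le J$,

$$V_{j+2}(\theta)=\sup\Big[c_1h_j\psi(\log N)+\min_{i\le N}V_j(y_i)\Big].$$

The supremum is over finite nonempty families $y_1,\dots,y_N\in B(\theta,r_{j+2})$ with pairwise distances greater than $6r_j$. Each $V_j$ is finite and bounded above. We claim that

$$V_{J+1}\le n^{-1/2},\qquad V_{J+2}\le n^{-1/2}.\tag{12}$$

Since $V_1\le0$, it suffices to treat an index $s\in\{J+1,J+2\}$ with $s\ge2$. Let $v<V_s(\theta)$. Unfolding the recursion gives a finite tree with root at level $s$. The children of a node lie two levels lower, and the leaves lie at level $0$ or $1$. For a non-root node $x$, write $l(x)$ for its level and $N_x$ for the number of children of its parent. Every leaf $y$ satisfies

$$\sum_{x\preceq y}c_1h_{l(x)}\psi(\log N_x)-\varphi(y)>v,\tag{13}$$

where the sum is over the non-root nodes on the path to $y$, including $y$.

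To each non-root node $x$ at level $l$, attach an independent uniform sign $\zeta_x$ and the function

$$b_x(\theta)=\frac{h_l}{12}\min\Big\{1,\big(3-\operatorname{dist}(\theta,x)/r_l\big)_+\Big\}.$$

Consider the loss $\ell(\theta,\zeta)=f(\theta)-\sum_x\zeta_xb_x(\theta)$, whose mean is $f$.

The balls $B(x,3r_l)$ of siblings are disjoint, and the corresponding ball of each child of $x$ lies in $B(x,3r_l/2)$. Hence $\sum_xb_x\le1/4$, and $\ell$ takes values in $[0,1]$. The finitely many closed annuli $\{2r_l\le\operatorname{dist}(\cdot,x)\le3r_l\}$ are pairwise disjoint. Near any point, at most one $b_x$ is therefore nonconstant. So $\sum_x\zeta_xb_x$ is locally $K/12$-Lipschitz, and globally so because $\operatorname{dist}$ is a length metric. Thus $\ell$ is an admissible loss.

For a leaf $y$, the ball $B(y,\rho)$ lies in $B(x,2r_{l(x)})$ for each $x\preceq y$, and all other $b_x$ vanish on it. On this ball,

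$$\mathcal L_{\mathcal S}=f-A_y,\qquad A_y=\frac1{12}\sum_{x\preceq y}h_{l(x)}\bar\zeta_x.$$

Validity implies that $Q=\max_y[A_y-\varphi(y)]$ is nonpositive with probability at least $1-\delta$.

Descend from the root, always choosing the child with the largest $\bar\zeta_x$. The event of reaching a node is independent of the averages attached to its children. Lemma 1 and (13) therefore give $\mathbb EQ>v$.

Replacing one observation changes $Q$ by at most $1/(2n)$. Hence $\mathbb P(Q\le\mathbb EQ-n^{-1/2})\le e^{-8}<1-\delta$. It follows that $v<\mathbb EQ<n^{-1/2}$, which proves (12).

**Step 3: nested partitions.** Put $N_0=\lceil e^n\rceil$ and $\eta=1/((J+1)\sqrt n)$. Start from the partition $\{\mathcal M\}$ at level $J+1$. For $j=J,\dots,0$, split each cell of level $j+1$ as follows.

For $i=1,\dots,N_0$, while points remain, choose a remaining point $y_i$ where $V_j$ is within $\eta$ of its supremum over the remaining points. Remove the remaining points of $B(y_i,6r_j)$, and make them a cell with label $i$. Split anything left after $N_0$ steps into countably many cells of diameter at most $12r_j$, with distinct labels greater than $N_0$.

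Let $i_j$ be the label of the level-$j$ cell containing $\theta$, and put $N=\min\{i_j,N_0\}$. Then $\psi(\log N)=\psi(\log i_j)$. The points $y_1,\dots,y_N$ chosen in the parent cell have pairwise distances greater than $6r_j$. They lie in $B(\theta,r_{j+2})$, because the parent cell has diameter at most $r_{j+2}$. They also satisfy $V_j(y_i)\ge V_j(\theta)-\eta$, because $\theta$ still remained when each was chosen. Thus

$$V_{j+2}(\theta)\ge c_1h_j\psi(\log i_j)+V_j(\theta)-\eta.$$

Summing over $j$ and using (11) and (12), we get

$$c_1\sum_{j=0}^Jh_j\psi(\log i_j)\le2\varphi(\theta)+3n^{-1/2}\le86\,\varphi(\theta).\tag{14}$$

**Step 4: the prior.** For each level-$j$ cell with successive labels $i_J,\dots,i_j$, place mass $\prod_{l=j}^J(4i_l^2)^{-1}$ at one of its points. Since $\sum_i(4i^2)^{-1}<1/2$, the total mass over all levels is at most one. Place the remaining mass at any point to obtain a prior $\mu$. Cells of level $j$ have diameter at most $12r_j$, so

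$$\psi\Big(\log\frac1{\mu(B(\theta,12r_j))}\Big)\le2\sum_{l=j}^J\big[n^{-1/2}+\psi(\log i_l)\big].$$

For $u\in(0,1]$, the largest $j\le J$ with $12r_j\le\max\{12\rho,u/K\}$ satisfies $u\le144h_j$. Consequently,

$$\mathcal C_\mu(\theta;12\rho)\le144\sum_{j=0}^Jh_j\,\psi\Big(\log\frac1{\mu(B(\theta,12r_j))}\Big)\le864\sum_{l=0}^Jh_l\big[n^{-1/2}+\psi(\log i_l)\big].$$

By (11) and (14), the right side is at most an absolute constant times $\varphi(\theta)$. Averaging the resulting lower bound on $\varphi(\theta)$ with (11) proves the theorem. ∎

### A.1.6 Proof of Corollary 1

Theorem 1 and Proposition 1 with $\kappa=0$ give $\varepsilon^*=\mathcal O(\sqrt{d/n})$ for every $f$ and $\rho$.

For any prior $\mu$, the average of $\mu(B(\theta,1/3))$ over uniform $\theta$ equals the normalized volume of a cap of radius $1/3$. This volume is at most $\sin^d(1/3)\le e^{-d}$. For $\rho\le1/36$, some $\theta$ therefore has $\mathcal C_\mu(\theta;12\rho)\ge\frac13\sqrt{d/n}$. Theorem 3 gives

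$$\varepsilon^*(f,\rho)\ge\frac c3\sqrt{d/n}-\sup_\theta\operatorname{sh}_\rho f(\theta).$$

The last term is zero for $f\equiv1/2$ and at most $\rho/4$ for $f=1/2+\theta_1/4$. This proves both lower bounds of order $\sqrt{d/n}$.

For $f=1/2+\theta_1/4$, let $Z$ consist of the two poles $\theta_1=\pm1$, and put $D=\operatorname{dist}(\theta,Z)\le\pi/2$. Then $\|\operatorname{grad}f(\theta)\|=\frac14\sin D\ge D/(2\pi)$. Theorem 2 applies with $m=2$, $d_0=0$ and $q=1$. With Theorem 1, it gives $\varepsilon^*=\mathcal O(n^{-1/2})$ for $\rho\ge C'\sqrt{d/n}$. The matching lower bound is (11) at the pole $\theta_1=1$, where the sharpness is zero. ∎
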